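# On the value of missing incentive constraints in auctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider single-object auctions with independent private values and finite types in which an arbitrary directed graph specifies the misreports that must be deterred. Let $\alpha_i$ be the largest size of a set of bidder $i$'s types in which no member can report a lower member. We show that the optimal revenue is at most that of Myerson's auction with $\alpha_i$ independent copies of each bidder $i$. It is also at most $\max_i\alpha_i$ times the ordinary optimal revenue. These numbers are best possible when each graph is transitive or contains only underbids. We further show that a graph leaves the optimal revenue unchanged for every prior if and only if its constraints imply all downward constraints. With $K$ types there are exactly $(K-1)!$ minimal such graphs.

*Keywords:* optimal auction, incentive graph, partial verification, stability number, competition

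*JEL Classification:* C72; D44; D82

## 1 Introduction

This paper asks how much a seller gains when some misreports need not be deterred. Yoon (2026) shows that she gains nothing when all overbids are ruled out and all underbids remain. We let an arbitrary directed graph on each bidder's types describe the misreports that remain. As in his model, there is one object, bidders are risk neutral with independent private values and finitely many types, and incentive and participation constraints are interim.

Call a set of types *stable* if no member can report a lower member, and let $\alpha_i$ be the largest size of such a set for bidder $i$. Our main result is that the optimal revenue is at most that of an ordinary optimal auction with $\alpha_i$ independent copies of each bidder $i$. It is also at most $\max_i\alpha_i$ times the ordinary optimal revenue. When each graph is transitive or contains only underbids, neither the numbers of copies nor the factor can be lowered in the worst case over values and priors. Yoon's theorem is the case $\alpha_i=1$.

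We also find all graphs under which the seller gains nothing for any prior. An underbid from type $r$ to type $s$ may be left out precisely when $s$ can overbid to some type strictly between them. This is equivalent to the remaining constraints implying every downward constraint. In this sense unidirectional incentive compatibility is necessary as well as sufficient. Moreover, the worst-case revenue ratio over values and priors is either one or at least two.

The sufficiency of downward constraints goes back to Moore (1984). Celik (2006), Yang (2021), and Krähmer and Strausz (2025) study it with a single agent. Yoon (2026) proves it for many bidders with finite types. Berzack, Oshman and Talgam-Cohen (2026) prove it for continuous distributions, and extend it to a class of restrictions that bind high types no more than low types. Carroll (2012) studies the sufficiency of local constraints. These papers treat particular families of constraints, whereas we treat all subsets of the constraints and measure the gain when sufficiency fails.

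Restricted reports were introduced by Green and Laffont (1986). The closest work with general graphs is Sher and Vohra (2015), who consider one buyer with evidence and determine when the optimal mechanism is deterministic. Bergemann, Castro and Weintraub (2022) compare uniform pricing with pricing for observable segments. Measuring a seller's advantage by additional bidders is due to Bulow and Klemperer (1996), and the use of copies of asymmetric bidders to Hartline and Roughgarden (2009). We are not aware of an earlier bound in terms of stable sets, or of an earlier classification of the sufficient graphs.

Section 2 sets up the problem and bounds payments by layers of posted prices. Section 3 proves the revenue bounds and their tightness, and extends them to arbitrary message sets without assuming truthful reporting. Section 4 characterizes the sufficient graphs. Section 5 discusses continuous types.

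## 2 The formulation with incentive graphs

One object is for sale to $n$ bidders. Bidder $i$ has types $r=1,\ldots,K_i$, with values $0<\theta_{i1}<\cdots<\theta_{iK_i}$ and probabilities $p_{ir}>0$. Types are independent across bidders. We write $k=(k_1,\ldots,k_n)$ for the type profile and $v_i=\theta_{ik_i}$ for bidder $i$'s value. The bidder index is omitted when only one bidder is under discussion.

### 2.1. The mechanism

A direct mechanism assigns to each profile $k$ winning probabilities $a_i(k)\ge0$ and payments $x_i(k)\in\mathbb R$, subject to
$$\sum_{i=1}^n a_i(k)\le1. \tag{1}$$
Let $A_{ir}$ and $X_{ir}$ be the expectations of $a_i(r,k_{-i})$ and $x_i(r,k_{-i})$, and let $U_{ir}=\theta_{ir}A_{ir}-X_{ir}$. Individual rationality (IR) requires $U_{ir}\ge0$ for all $i$ and $r$.

An *incentive graph* $G_i$ is a set of ordered pairs of distinct types of bidder $i$. We write $r\to s$ when $(r,s)\in G_i$, and say that $r$ can report $s$. With $G=(G_1,\ldots,G_n)$, the mechanism is *$G$-incentive compatible* ($G$-IC) if
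$$U_{ir}\ge\theta_{ir}A_{is}-X_{is}\qquad\forall i,\ \forall (r,s)\in G_i. \tag{2}$$
Let $V(G)$ be the maximal expected revenue under (1), (2), and IR.

A graph is *downward* if $r\to s$ implies $s<r$. It is *transitive* if $r\to s$, $s\to t$, and $r\ne t$ imply $r\to t$. Transitivity is the nested range condition of Green and Laffont (1986). Full incentive compatibility corresponds to the complete graph, and unidirectional incentive compatibility (UIC) to the graph of all pairs with $s<r$.

### 2.2. Stable sets

A set $T$ of types is *stable* if it contains no pair $s<r$ with $r\to s$. For $T=\{t_1<\cdots<t_m\}$, define
$$w(T)=1+\sum_{j=2}^m\Bigl(1-\frac{\theta_{t_{j-1}}}{\theta_{t_j}}\Bigr),$$
with $w(\emptyset)=0$. Let $\alpha_i$ be the maximum of $|T|$, and $w_i$ the maximum of $w(T)$, over the stable sets of $G_i$. Then $1\le w_i\le\alpha_i$. For example, UIC has $\alpha=1$. If a bidder can underbid by at most $d$ steps, then $\alpha=\lceil K/(d+1)\rceil$.

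For any set $T$ of types, let
$$\pi_T(v)=\max\{\theta_t: t\in T,\ \theta_t\le v\},$$
with $\max\emptyset=0$. This is the payment of a buyer with value $v$ who is charged the highest price in $T$ that he accepts.

We restrict Yoon's upper envelope to the lower types that can be reported:
$$\hat A_r=\max\{A_s: s<r,\ r\to s\},$$
again with $\max\emptyset=0$. For each allocation level $z\in(0,1]$, let
$$T(z)=\{r:\hat A_r<z\le A_r\}.$$
The next proposition shows that a mechanism earns no more than if it sold each level $z$ at prices taken from one stable set.

**Proposition 1.** *If a mechanism is $G$-IC and IR, then for each bidder every set $T(z)$ is stable, and*
$$X_r\le\int_0^{A_r}\pi_{T(z)}(\theta_r)\,dz\qquad\forall r. \tag{3}$$

*Proof:* If $s<r$ both belong to $T(z)$ and $r\to s$, then $z\le A_s\le\hat A_r<z$, a contradiction. Hence $T(z)$ is stable.

We prove (3) by induction on $r$. If $r$ can report no lower type, then $r\in T(z)$ for all $z\in(0,A_r]$. The right-hand side of (3) is then $\theta_rA_r$, and (3) is IR.

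Otherwise, choose $s<r$ with $r\to s$ and $A_s=\hat A_r$. By (2), the induction hypothesis, and the monotonicity of $\pi_T$,
$$X_r\le X_s+\theta_r(A_r-A_s)\le\int_0^{A_s}\pi_{T(z)}(\theta_r)\,dz+\theta_r(A_r-A_s).$$
If $A_r\ge A_s$, then $\pi_{T(z)}(\theta_r)=\theta_r$ for $z\in(A_s,A_r]$, so the last expression equals the right-hand side of (3). If $A_r<A_s$, it is at most the right-hand side of (3), since $\pi_{T(z)}(\theta_r)\le\theta_r$ for $z\in(A_r,A_s]$. *Q.E.D.*

### 2.3. Revenue benchmarks

For positive integers $m_1,\ldots,m_n$, let $V^*(m_1,\ldots,m_n)$ be the optimal revenue under full incentive compatibility and IR when bidder $i$ is replaced by $m_i$ independent bidders with his distribution. There is still one object. Write $V^*=V^*(1,\ldots,1)$, and note that $V^*\le V(G)$.

We use two standard facts from Myerson (1981). For finite types, see Elkind (2007) or Appendix C of Yoon (2026). Let $\bar\phi_i$ be bidder $i$'s ironed virtual valuation, the slope of the least concave majorant of his revenue curve in quantile space. First, because the majorant lies above the curve,
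$$E\bigl[\bar\phi_i(v_i)1\{v_i\ge y\}\bigr]\ge y\Pr(v_i\ge y)\qquad\forall y\ge0. \tag{4}$$
Second, let $v_i^1,v_i^2,\ldots$ be independent copies of $v_i$, and put $\Psi_i^m=\max\{0,\bar\phi_i(v_i^1),\ldots,\bar\phi_i(v_i^m)\}$. Then
$$V^*(m_1,\ldots,m_n)=E\bigl[\max_i\Psi_i^{m_i}\bigr]. \tag{5}$$
With a single bidder, this equals the monopoly revenue $R_i=\max_y y\Pr(v_i\ge y)$. It follows that $V^*(m_1,\ldots,m_n)$ is increasing in each $m_i$ and that
$$V^*(m_1,\ldots,m_n)\le\sum_i m_iR_i. \tag{6}$$

## 3 The value of missing constraints

We first compare $m$ prices for one bidder with competition among $m$ bidders. Let $Q^m$ be the quantile function of $\Psi^m$. For $q\in[0,1]$, define
$$J^m(q)=\int_{1-q}^1Q^m(u)\,du=\min_{c\ge0}\bigl\{cq+E(\Psi^m-c)^+\bigr\}. \tag{7}$$
The second equality is the usual formula for the upper tail of a bounded nonnegative random variable. The minimum is attained at a $(1-q)$-quantile of $\Psi^m$.

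**Proposition 2.** *Let $T$ be a set of at most $m$ types. Let $S$ be any event of probability $q$, possibly dependent on the bidder's value $v$. Then*
$$E[\pi_T(v)1_S]\le J^m(q)\qquad\text{and}\qquad E[\pi_T(v)1_S]\le w(T)J^1(q).$$

*Proof:* Fix $c\ge0$. Let $y_1>\cdots>y_d$ be the values of members of $T$ that exceed $c$, and put $y_{d+1}=c$. Note that $d\le m$. Offer price $y_j$ to copy $j$, and let $B_j$ be the event that $j$ is the first index with $v^j\ge y_j$. These events are disjoint. By independence and (4),
$$E\bigl[(\bar\phi(v^j)-c)1_{B_j}\bigr]\ge(y_j-c)\Pr(B_j).$$
Since $B_1\cup\cdots\cup B_j$ contains the event $\{v^j\ge y_j\}$, we obtain
$$
\begin{aligned}
E(\Psi^m-c)^+&\ge\sum_{j=1}^d(y_j-c)\Pr(B_j)=\sum_{j=1}^d(y_j-y_{j+1})\Pr(B_1\cup\cdots\cup B_j)\\
&\ge\sum_{j=1}^d(y_j-y_{j+1})\Pr(v\ge y_j)=E(\pi_T(v)-c)^+.
\end{aligned}
$$
Now $\pi_T(v)1_S\le c1_S+(\pi_T(v)-c)^+$. Taking expectations and minimizing over $c$ gives the first inequality by (7).

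For the second, list the members of a nonempty $T$ as $t_1<t_2<\cdots$. Then
$$\pi_T=\pi_{\{t_1\}}+\sum_{j\ge2}\Bigl(1-\frac{\theta_{t_{j-1}}}{\theta_{t_j}}\Bigr)\pi_{\{t_j\}},$$
and we apply the first inequality with $m=1$ to each term. *Q.E.D.*

It remains to combine the bidders without violating feasibility. We rank each bidder's types by their winning probabilities. This step follows the resampling idea of Hartline and Lucier (2010) and Berzack et al. (2026), and the marginal revenue approach of Alaei et al. (2013).

**Theorem 1.** *For any incentive graphs, values, and probabilities,*
$$V(G)\le V^*(\alpha_1,\ldots,\alpha_n)\qquad\text{and}\qquad V(G)\le\bigl(\max_i w_i\bigr)V^*\le\bigl(\max_i\alpha_i\bigr)V^*.$$

*Proof:* Take a $G$-IC and IR mechanism, and let $q_i(z)=\Pr(A_{ik_i}\ge z)$. Take expectations in (3) and exchange the order of integration. Then apply Proposition 2 with $T=T(z)$ and $S=\{A_{ik_i}\ge z\}$ to get
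$$E[X_{ik_i}]\le\int_0^1J_i^{\alpha_i}(q_i(z))\,dz\qquad\text{and}\qquad E[X_{ik_i}]\le w_i\int_0^1J_i^1(q_i(z))\,dz. \tag{8}$$

Let $u_i$ be the quantile rank of the random variable $A_{ik_i}$, with ties broken by independent randomization. The $u_i$ are independent and uniform on $[0,1]$, and $(k_i,u_i)$ is independent of $k_{-i}$. Up to a null event, $A_{ik_i}\ge z$ if and only if $u_i\ge1-q_i(z)$. Therefore, for every $m$,
$$\int_0^1J_i^m(q_i(z))\,dz=\int_0^1E\bigl[Q_i^m(u_i)1\{A_{ik_i}\ge z\}\bigr]dz=E\bigl[Q_i^m(u_i)A_{ik_i}\bigr]=E\bigl[Q_i^m(u_i)a_i(k)\bigr].$$
The variables $Q_i^{m_i}(u_i)$ are nonnegative and have the same joint distribution as the $\Psi_i^{m_i}$. By (1) and (5),
$$\sum_iE\bigl[Q_i^{m_i}(u_i)a_i(k)\bigr]\le E\bigl[\max_iQ_i^{m_i}(u_i)\bigr]=V^*(m_1,\ldots,m_n).$$
Summing (8) over $i$ and using this inequality, first with $m_i=\alpha_i$ and then with $m_i=1$, proves the theorem. *Q.E.D.*

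A more obvious approach is to partition the types into groups within which every underbid is possible, and to apply downward sufficiency to each group. For transitive graphs, Dilworth's (1950) theorem supplies $\alpha$ such groups. In general many more are needed. If each underbid is retained independently with probability $1/2$, then with probability tending to one $\alpha$ is about $2\log_2K$, while the number of groups is at least of order $K/\log K$ (see Bollobás, 2001).

We next show that the numbers in Theorem 1 are exact for two classes of graphs. The proof uses equal-revenue distributions on subsets of types, as in Bergemann, Brooks and Morris (2015).

**Theorem 2.** *Suppose that each $G_i$ is downward or transitive.*

*(i) The supremum of $V(G)/V^*$ over values and probabilities is $\max_i\alpha_i$.*

*(ii) The inequality $V(G)\le V^*(m_1,\ldots,m_n)$ holds for all values and probabilities if and only if $m_i\ge\alpha_i$ for every $i$.*

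*(iii) For a single bidder with a transitive graph and given values, the supremum of $V(G)/V^*$ over probabilities is $w_1$.*

*(iv) Suppose that the bidders are identically distributed and have a common graph, and that some stable set of maximum size $\alpha$ omits type 1. Then the ordinary optimal auction with $N$ such bidders earns at least $V(G)$ for all common values and probabilities if and only if $N\ge\alpha n$.*

*Proof:* The upper bounds follow from Theorem 1. For the lower bounds we allow some types to have probability zero. This is harmless: the mechanisms below satisfy their constraints under all probabilities, and both their revenues and the bound (6) are continuous in the probabilities.

Consider one bidder and a stable set $T=\{t_1<\cdots<t_m\}$. Give him the distribution on $T$ with
$$\Pr(v\ge\theta_{t_j})=\theta_{t_1}/\theta_{t_j}\qquad j=1,\ldots,m. \tag{9}$$
His monopoly revenue is $\theta_{t_1}$, and his expected value is $w(T)\theta_{t_1}$. If the graph is transitive, Lemma 1 of Appendix A gives a mechanism in which each member of $T$ pays his full value. This proves (iii).

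Now let $|T|=\alpha$ and $\theta_r=\lambda^r$ with $\lambda>1$. Then $w(T)\ge(1-1/\lambda)\alpha$. For either class of graphs, Lemma 1 makes each member pay at least the fraction $1-1/\lambda$ of his value. The revenue is thus at least
$$(1-1/\lambda)^2\alpha\,\theta_{t_1}. \tag{10}$$
Apply this mechanism to any chosen bidder $i$ and ignore the others. Let $\lambda$ be large and scale the other bidders' values toward zero. Comparing (10) with (6) proves (i) and (ii).

For (iv), let $N<\alpha n$ and choose $T$ of size $\alpha$ with $1\notin T$. Keep $\theta_r=\lambda^r$ for $r\ge2$. Each bidder has type 1 with probability $1-\delta$, and is otherwise drawn from (9). Apply the mechanism of Lemma 1 to bidder $j$ if all bidders before him report type 1, and otherwise give and charge him nothing. This is feasible since type 1 never wins. It is $G$-IC and IR since each bidder's interim rule is a multiple of the single-bidder rule. Its revenue is at least
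$$n(1-\delta)^{n-1}\delta(1-1/\lambda)^2\alpha\,\theta_{t_1}-n\theta_1.$$
When $\theta_1\le\delta\theta_{t_1}$, (6) bounds the ordinary optimal revenue with $N$ bidders by $N\delta\theta_{t_1}$. The former is larger if we take $\lambda$ large and $\delta$ small, and then $\theta_1$ small. *Q.E.D.*

When reports are physically restricted and the graph is not transitive, the seller may do better with an untruthful equilibrium (Green and Laffont, 1986). Our method covers this case too, with exact constants for every restriction.

Suppose that type $r$ of bidder $i$ has a nonempty finite set $M_{ir}$ of messages. Each bidder simultaneously sends one message from his set, together with a cheap-talk statement from a finite set chosen by the seller. The mechanism maps these actions to a feasible allocation and payments. Let $V(M)$ be the supremum of revenue over mechanisms and Bayesian equilibria, possibly mixed, in which every type has a nonnegative expected payoff. Call a set of types *separable* if each member has a message that no higher member has.

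**Theorem 3.** *For arbitrary message sets, Theorem 1 and parts (i)–(iii) of Theorem 2 hold with $V(M)$ in place of $V(G)$, where $\alpha_i$ and $w_i$ are defined by separable sets. No downwardness or transitivity assumption is needed.*

*Proof:* Fix a mechanism and an equilibrium. Refine each type $r$ into the pairs $(r,b)$, where $b$ is an action that $r$ plays with positive probability. Order the pairs by $r$, breaking ties arbitrarily. Draw an edge from $(r,b)$ to a different pair $(r',b')$ whenever action $b'$ is available to $r$.

The refined types are independent across bidders, and the equilibrium defines a direct mechanism for them that satisfies (1), (2), and IR. A stable set contains at most one pair for each $r$, and the types appearing in it form a separable set. Proposition 1 uses only that values are weakly increasing along the order of types. Proposition 2 depends only on the distribution of values, which is unchanged. Hence the proof of Theorem 1 applies.

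Conversely, let $T$ be a separable set for one bidder. For each $t\in T$, choose a message of $t$ that no higher member has. These messages are distinct. Let the message chosen for $t$ entitle its sender to buy at price $\theta_t$, with the cheap-talk statement indicating whether he buys. Type $t$ has no access to a lower price, so buying at $\theta_t$ is optimal for him. Every member of $T$ thus pays his full value, and we conclude as in the transitive case of Theorem 2. *Q.E.D.*

## 4 Necessity of unidirectional incentive compatibility

We return to $G$-IC mechanisms and ask for which graphs the seller gains nothing. The condition $\alpha=1$ is not necessary, since upward constraints can substitute for downward ones. The following theorem describes exactly how.

**Theorem 4.** *For a bidder with given values and an arbitrary incentive graph, the following are equivalent.*

*(i) When he is the only bidder, $V(G)=V^*$ for all probabilities.*

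*(ii) For all $s<r$, either $r\to s$, or $s\to t$ for some $t$ with $s<t<r$.*

*(iii) Every interim rule $(A_r,X_r)_{r=1}^K$ that satisfies the constraints of the graph satisfies UIC.*

*If every bidder satisfies these conditions, then $V(G)=V^*$ for all probabilities in the auction with $n$ bidders. If some bidder does not, then the supremum of $V(G)/V^*$ over values and probabilities is at least 2.*

*Proof:* ((ii) $\Rightarrow$ (iii)) We show that $U_r\ge U_s+(\theta_r-\theta_s)A_s$ for $s<r$ by induction on $r-s$. If $r\to s$, this is (2). Otherwise, choose $t$ with $s<t<r$ and $s\to t$. The induction hypothesis gives
$$U_t\ge U_s+(\theta_t-\theta_s)A_s\qquad\text{and}\qquad U_r\ge U_t+(\theta_r-\theta_t)A_t.$$
Adding the first inequality to the constraint for $s\to t$ yields $A_t\ge A_s$. Adding the two displayed inequalities then proves the claim.

((iii) $\Rightarrow$ (i)) If (iii) holds for every bidder, then every $G$-IC mechanism is UIC. Theorem 1 with all $\alpha_i=1$ gives $V(G)=V^*$ for any $n$.

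((i) $\Rightarrow$ (ii)) Suppose that (ii) fails for a pair $s<r$. Lemma 2 of Appendix B, with $h=1/2$ and $l$ slightly below $h$, gives probabilities under which $V(G)>V^*$.

For the last assertion, fix $h$ close to one and $l$ close to zero, and choose the values in increasing order. Take $\theta_{s+1},\ldots,\theta_{r-1}$ close enough to $\theta_s$ that (A1) holds. Take $\theta_r$ large, and then $\theta_{r+1}$ large enough that (A2) holds. The ratio in Lemma 2 is then arbitrarily close to 2. Other bidders are handled by scaling their values toward zero and using (6). *Q.E.D.*

Call a graph *sufficient* if it satisfies (ii), a condition that does not involve the values. For $s<u\le K$, let $E(s,u)$ consist of the edges $t\to s$ for $s<t\le u$, together with the edge $s\to u$ if $u<K$.

**Corollary 1.** *For $K\ge2$, the minimal sufficient graphs are the unions $\bigcup_{s=1}^{K-1}E(s,u_s)$ with $u_s\in\{s+1,\ldots,K\}$. There are $(K-1)!$ of them, and the smallest have $2K-3$ edges.*

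*Proof:* For a given $s$, condition (ii) involves only the edges between $s$ and higher types. It holds if the graph contains some $E(s,u)$. Conversely, if it holds, the graph contains $E(s,u)$ where $u$ is the lowest type above $s$ that $s$ can report, or $u=K$ if there is none.

For fixed $s$, none of the $K-s$ sets $E(s,u)$ contains another. Sets with different $s$ are disjoint. Finally, $E(s,u)$ has at least two edges for $s<K-1$, with equality at $u=s+1$, and $E(K-1,K)$ has one edge. *Q.E.D.*

The two familiar sufficient families are the extremes of this list. The choice $u_s=s+1$ for all $s$ gives the local constraints, less the top upward one. The choice $u_s=K$ for all $s$ gives UIC.

## 5 Discussion

The upper bounds do not depend on finiteness. Let each bidder's type be drawn independently from a standard Borel space, and let his value be a measurable function of his type. Assume that the value has a continuous positive density on a compact interval in $\mathbb R_+$. The incentive graph may be any relation on types, and (2) and IR are imposed on all types. Mechanisms are measurable and have integrable payments.

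A stable set is now a finite set of types with distinct positive values in which no member can report a member of lower value. Define $\alpha_i$ and $w_i$ as suprema over these sets. Lemma 3 of Appendix C shows that each bound of Theorem 1 continues to hold whenever the constants in it are finite.

For example, suppose that values lie in $[1,H]$ and that a bidder with value $v$ can report the values between $v/\gamma$ and $v$, where $\gamma>1$. Then $\alpha=\lceil\log_\gamma H\rceil$. Bulow and Klemperer (1996) show that, for identically distributed regular bidders, a second-price auction without reserve and with one more bidder earns at least the optimal revenue. For $n$ such bidders, a second-price auction with $\alpha n+1$ bidders therefore earns at least $V(G)$.

One case is not fully settled. Consider truthful mechanisms under a graph that has upward edges and is not transitive. Theorem 4 decides whether the worst-case ratio equals one, and otherwise Theorems 1 and 4 place it between $2$ and $\max_i\alpha_i$. We have not determined its exact value for such graphs.

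## Appendix A

**Lemma 1.** (Extraction from a stable set) *Consider a single bidder and a stable set $T$, and put $\theta_0=0$. If the graph is transitive, there is a $G$-IC and IR mechanism in which each $t\in T$ pays $\theta_t$. If the graph is downward, there is one in which each $t\in T$ pays $\theta_t-\theta_{t-1}$. In both mechanisms, if $1\notin T$, then type 1 does not win and pays at least $-\theta_1$.*

*Proof:* Suppose that the graph is transitive. Let
$$y_r=\min\{\theta_t: t\in T,\ t=r\text{ or }r\to t\},$$
with $\min\emptyset=\infty$. Type $r$ receives the object at price $y_r$ if $y_r\le\theta_r$, and otherwise receives and pays nothing. Thus $U_r=(\theta_r-y_r)^+$. If $r\to s$, transitivity gives $y_r\le y_s$. Reporting $s$ yields either $0$ or $\theta_r-y_s$, so (2) holds. Stability gives $y_t=\theta_t$ for $t\in T$.

Suppose next that the graph is downward. Set
$$(A_r,X_r)=(1,\ \theta_r-\theta_{r-1})\ \text{ for }r\in T,\qquad (A_r,X_r)=(0,\ -\theta_r)\ \text{ for }r\notin T.$$
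Then $U_r=\theta_{r-1}$ for members and $U_r=\theta_r$ for nonmembers, so IR holds. Let $r\to s$, so that $s<r$. If $s\notin T$, reporting $s$ yields $\theta_s\le\theta_{r-1}\le U_r$. If $s\in T$, then $r\notin T$ by stability, and reporting $s$ yields at most $\theta_r=U_r$.

The claim about type 1 is immediate from both constructions. *Q.E.D.*

## Appendix B

**Lemma 2.** (Exploiting a missing underbid) *Consider a single bidder and types $s<r$. Suppose that $r$ cannot report $s$, and that $s$ can report no type strictly between $s$ and $r$. Let $0<l<h<1$ satisfy*
$$(h-l)(\theta_{r-1}-\theta_s)\le l(\theta_s-\theta_{s-1})\qquad\text{if }s>1, \tag{A1}$$
$$(h-l)(\theta_r-\theta_{r-1})\le(1-h)(\theta_{r+1}-\theta_r)\qquad\text{if }r<K. \tag{A2}$$
*Then the supremum of $V(G)/V^*$ over probabilities is at least $1+(h-l)(1-\theta_{r-1}/\theta_r)$.*

*Proof:* We describe a contract $(A,X)$ by its payoff line $L(v)=Av-X$. Assign contracts as follows:
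$$
\begin{array}{ll}
L_0(v)=0 & \text{to types below }s,\\
L_1(v)=h(v-\theta_s) & \text{to type }s,\\
L_2(v)=L_1(v)+(h-l)(\theta_{r-1}-v) & \text{to types strictly between }s\text{ and }r,\\
L_3(v)=L_2(v)+(1-l)(v-\theta_r) & \text{to types }r\text{ and above}.
\end{array}
$$
The slopes are $0$, $h$, $l$, and $1$, so the mechanism is feasible. We verify IR and every constraint other than those assumed absent.

*Types below $s$.* At their values, $L_1\le0$ and $L_3\le L_2$. Also $L_2\le L_2(\theta_{s-1})\le0$ by (A1).

*Type $s$.* His payoff is zero, and he has no access to $L_2$. Moreover,
$$L_3(\theta_s)=(h-l)(\theta_{r-1}-\theta_s)-(1-l)(\theta_r-\theta_s)<0.$$

*Types strictly between $s$ and $r$.* At their values, $L_2\ge L_1\ge0$ and $L_2\ge L_3$.

*Types $r$ and above.* At their values, $L_3\ge L_2\ge L_2(\theta_{r-1})=L_1(\theta_{r-1})\ge0$. Type $r$ has no access to $L_1$. For higher types, $L_3-L_1$ is increasing, and (A2) gives
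$$L_3(\theta_{r+1})-L_1(\theta_{r+1})=(1-h)(\theta_{r+1}-\theta_r)-(h-l)(\theta_r-\theta_{r-1})\ge0.$$

The mechanism is therefore $G$-IC and IR. Its payments at $s$ and $r$ are
$$X_s=h\theta_s,\qquad X_r=h\theta_s-(h-l)\theta_{r-1}+(1-l)\theta_r.$$
Put probability $\theta_s/\theta_r$ on type $r$ and the rest on type $s$. The monopoly revenue is $\theta_s$, while this mechanism earns
$$\theta_s\bigl[1+(h-l)(1-\theta_{r-1}/\theta_r)\bigr].$$
Both revenues are continuous in the probabilities, so we may approximate by strictly positive ones. *Q.E.D.*

## Appendix C

**Lemma 3.** (Continuous types) *In the model of Section 5, each bound of Theorem 1 holds whenever the constants in it are finite.*

*Proof:* Facts (4) and (5) hold in this model by Myerson (1981), and hence so does Proposition 2. The ranking argument in the proof of Theorem 1 is also unchanged. It remains to prove (8).

Fix a bidder and a $G$-IC and IR mechanism. Let $H$ bound his value, and regard $(v,A,X)$ as a function of his random type. Draw $N$ types independently. Almost surely their values are distinct and positive, so Proposition 1 applies to them with the induced graph. Writing $E_N$ for the sample average, we obtain stable sets $T_N(z)$ such that
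$$E_N[X]\le\int_0^1E_N\bigl[\pi_{T_N(z)}(v)1\{A\ge z\}\bigr]dz. \tag{A3}$$

Let $\Delta_N$ be the supremum, over $y$ and $z$, of the absolute difference between the sample and true probabilities of $\{v\ge y,\ A\ge z\}$. By the bivariate Glivenko–Cantelli theorem, $\Delta_N\to0$ almost surely.

For every finite $T$, the function $\pi_T$ is a nonnegative combination of indicators $1\{v\ge y\}$ with total weight at most $H$. The integrand in (A3) is therefore within $H\Delta_N$ of the true expectation for the same set. By Proposition 2, it is at most $J^\alpha(q(z))+H\Delta_N$, and also at most $wJ^1(q(z))+H\Delta_N$. Letting $N\to\infty$ and applying the law of large numbers to $E_N[X]$ gives (8). *Q.E.D.*
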